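# Sharp Timescale Separation for Lexicographic Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for lexicographic reinforcement learning optimise several ranked rewards in one run, by giving the less important rewards smaller learning rates. We determine how quickly these rates may separate. Consider tabular softmax policies in an environment with $K$ actions, where every state is within $D$ steps of an initial state. Let $B_t$ be the running sum of the fastest learning rate, and let $w_t$ be the ratio of the slowest rate to the fastest. We prove that the critical size of $1/w_t$ is the $D$-fold iterated logarithm of $B_t$, raised to the power $1/(K-1)$. Below this threshold, the method converges almost surely to an exact, global lexicographic optimum, for any number of rewards and any discount factors. With any larger exponent it can fail. Hence a regular schedule works in all finite environments if and only if its timescales separate more slowly than every iterated logarithm. Every power-law schedule fails, even with exact gradients and rewards that do not conflict. We also give a fixed schedule and an adaptive schedule that work in every finite environment.

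## 1 Introduction

Many reinforcement learning (RL) tasks come with a strict ranking of goals. An agent might have to be as safe as possible, and only then as useful as possible. No fixed weighting of the rewards expresses such a ranking in every environment, so the ranking has to be built into the learning algorithm.

Skalse et al. [2022] proposed a general way to do this, called policy-based lexicographic RL (PB-LRL). A single policy follows the gradients of all the rewards at once, each on a slower timescale than the one before, and Lagrange multipliers protect the higher priorities. Their main theorem on this method says that it inherits the local or global guarantee of its single-objective version. The learning rates need only satisfy the Robbins–Monro conditions and have ratios that tend to zero. Their argument keeps the parameters in a compact set and allows an error that depends on the parametrisation. However, a softmax policy can in general approach an optimum only if its logits are unbounded. This leaves open whether PB-LRL actually finds a lexicographically optimal policy.

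In this work we answer this question for tabular softmax policies. The inheritance principle is false in this setting, and we find the condition that replaces it. Write $L_0(x)=x$ and $L_{k+1}(x)=\log(1+L_k(x))$. With the notation of the abstract, PB-LRL converges globally whenever

$$w_t\,L_D(B_t)^{1/(K-1)}\to\infty .$$

For every $K$ and $D$, neither the number of logarithms nor the exponent can be improved. The threshold does not depend on the number of rewards, the gaps between action values, or the discount factors.

Fast separation is harmful for the following reason. While the first reward is being learnt, the policy commits to some of the actions between which that reward is indifferent. The gradients of the later rewards shrink as the policy commits, and they may never undo the choice.

### 1.1 Related Work

Value-based lexicographic RL goes back to Gábor et al. [1998], and Skalse et al. [2022] prove its convergence when a tolerance is smaller than the unknown action gaps. Later policy-based methods use gradient projections. Tercan and Prabhu [2024] treat thresholded objectives, and Qiu et al. [2025] state convergence to a local or global optimum under two-timescale and smoothness assumptions. We know of no earlier work that identifies the schedules under which a lexicographic policy gradient method reaches an exact global optimum.

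For one reward, Agarwal et al. [2021] prove global convergence of exact softmax policy gradient from a fully supported initial distribution, and Mei et al. [2020] give a rate. Laroche and Tachet des Combes [2021] allow arbitrary state weights with divergent sums. Robertson et al. [2025] prove almost sure convergence of REINFORCE in finite-horizon problems, and show that it samples every action infinitely often. Our Lemma 3 is a quantitative statement of the same kind. Chain environments that slow down policy gradient appear in [Agarwal et al., 2021; Li et al., 2021]. We also use the standard fact that softmax updates conserve the sum of the logits [Agarwal et al., 2021; Lattimore, 2026].

The exact-gradient analyses above rest on monotone improvement of the value function. That property is lost when several rewards, with different discount factors and changing multipliers, act on one policy. Our replacement is Lemma 1, a convergence result that uses only the signs of the updates.

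In convex optimisation it is well known that a secondary objective must vanish slowly in order to select among the minimisers of a primary one [Cabot, 2005; Attouch and Czarnecki, 2010]. See [Shafiei et al., 2021] for more than two levels. The basic requirement there is that the secondary step sizes have a divergent sum. Our results show that softmax policies need far more.

## 2 Background

**Multi-Objective Reinforcement Learning.** A finite multi-objective Markov decision process (MOMDP) has states $\mathcal S$, actions $\mathcal A$ with $K=|\mathcal A|\ge2$, transition probabilities $T$, and an initial distribution $I$. It has expected rewards $R_1,\dots,R_m$ and discount factors $\gamma_1,\dots,\gamma_m\in(0,1)$. Sampled rewards are bounded in absolute value by $R_{\max}$.

We discard unreachable states. The *depth* of a state is the least number of transitions needed to reach it from the support of $I$. The depth $D$ of the MOMDP is the largest depth of a state, so $D=0$ means that $I$ has full support.

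For a policy $\pi$, let $v_i^\pi$ and $A_i^\pi$ be the value and advantage functions of $R_i$. Both are Lipschitz in $\pi$. We write $J_i(\pi)=\sum_sI(s)v_i^\pi(s)$ and $d_i^\pi(s)=\sum_{h\ge0}\gamma_i^h\Pr_\pi(s_h=s)$.

**Lexicographic Optimality.** Let $\mathcal A_0(s)=\mathcal A$. Recursively, let $v_i^*$ be the optimal value function for $R_i$ when only the actions $\mathcal A_{i-1}(s)$ are allowed, and let $\mathcal A_i(s)\subseteq\mathcal A_{i-1}(s)$ be the optimal actions of that problem. A policy supported on $\mathcal A_i$ has values $v_1^*,\dots,v_i^*$. The policies supported on $\mathcal A_m$ are those that are lexicographically optimal from every state, and we write $J_i^*$ for their returns. A sequence $\pi_t$ *converges lexicographically* if $v_i^{\pi_t}\to v_i^*$ for all $i$.

**Policy-Based Methods.** The softmax policy with parameters $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$ is $\pi(a\mid s)\propto e^{\theta(s,a)}$. The policy gradient theorem gives

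$$\partial J_i/\partial\theta(s,a)=d_i^\pi(s)\,\pi(a\mid s)\,A_i^\pi(s,a).$$

Given estimates $\hat g_t^i$ of these gradients, learning rates $\beta_t^i$, and multipliers $\lambda_{i,t}$, PB-LRL performs the update

$$\theta_{t+1}=\theta_t+\sum_{i=1}^m c_t^i\,\hat g_t^i,\qquad c_t^i=\beta_t^i+\lambda_{i,t}\sum_{j>i}\beta_t^j. \tag{1}$$

We do not project $\theta$. We write $\pi_t$ for the policy at time $t$, and

$$\beta_t=\beta_t^1,\qquad B_t=\sum_{r<t}\beta_r,\qquad w_t^i=\beta_t^i/\beta_t,\qquad w_t=w_t^m .$$

**Notation.** The norm $\|\cdot\|$ is the maximum norm, and $\Delta x_t=x_{t+1}-x_t$. We write $x_t\lesssim y_t$ if $x_t\le Cy_t$ for a constant $C>0$ that does not depend on $t$, and $x_t\asymp y_t$ if this holds in both directions.

## 3 Timescale Separation in Lexicographic RL

We study (1) under the following conditions. The rates $\beta_t^2,\dots,\beta_t^m$ and the multipliers may depend on the history $\mathcal F_t$ before step $t$.

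1. The rate $\beta_t\in(0,1]$ is deterministic, with $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$.
2. Each ratio $\beta_t^{i+1}/\beta_t^i$ lies in $(0,1]$, is non-increasing, and tends to zero.
3. The multipliers lie in a fixed interval $[0,\Lambda]$.
4. The gradient estimates have the form
$$\hat g_t^i(s,a)=d_i^{\pi_t}(s)\,\pi_t(a\mid s)\big(A_i^{\pi_t}(s,a)+e_t^i(s,a)\big)+\xi_t^i(s,a).$$
The critic error $e_t^i$ is $\mathcal F_t$-measurable and uniformly bounded, with $\sum_a\pi_t(a\mid s)e_t^i(s,a)=0$. The noise satisfies $\mathbb E[\xi_t^i\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_t^i\|^2\mid\mathcal F_t]\le\sigma^2R_{\max}^2$, where $\sigma$ depends only on $\mathcal S$, $\mathcal A$ and the discount factors.

We call the estimates *unbiased* if every $e_t^i$ is zero. Examples are exact gradients, and REINFORCE on geometrically terminated episodes. Condition 3 allows any rule for the multipliers, including $\lambda\equiv0$ and the rule of Skalse et al. capped at $\Lambda$. All proofs are given after the references.

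### 3.1 Convergence

Progress is measured by the total learning rate received by the least visited state:

$$N_t(s)=\sum_{r<t}\beta_r\,d_1^{\pi_r}(s),\qquad N_t=\min_sN_t(s).$$

**Theorem 1.** *Consider any finite MOMDP and any $\theta_0$, and suppose that conditions 1–4 hold. Then, with probability one:*

1. *$N_t\gtrsim L_D(B_t)$ for all large $t$.*
2. *If $w_t^{K-1}N_t\to\infty$ and $e_t^i=o(w_t)$ for all $i$, then for all $i$ and all large $t$,*
$$\|v_i^{\pi_t}-v_i^*\|\lesssim (w_t^i)^{-1}N_t^{-1/(K-1)} .$$

*In particular, PB-LRL with unbiased estimates almost surely converges lexicographically if $w_t\,L_D(B_t)^{1/(K-1)}\to\infty$.*

The constants may depend on the MOMDP and on the sample path. The theorem needs no exploring starts, regularisation or tolerance parameter, and it allows arbitrary ties between actions.

### 3.2 Failure

We next show that this threshold is sharp for every $K$ and $D$. In both results below we fix $m\ge2$, a deterministic schedule satisfying conditions 1 and 2, and the bounds $\Lambda$ and $\sigma$. The conclusions then hold for all unbiased estimates and all multipliers satisfying conditions 3 and 4.

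**Theorem 2.** *Let $K\ge2$, $D\ge0$ and $\delta>0$. Suppose that $w_t\,L_D(B_t)^\nu$ is bounded for some $\nu>1/(K-1)$. Then there are a MOMDP with $K$ actions and depth $D$, an initialisation $\theta_0$, and a state $z$ with $v_m^*(z)>0$, such that with probability at least $1-\delta$,*

$$v_m^{\pi_t}(z)\le\tfrac14v_m^*(z)\quad\text{for all }t.$$

For example, the rates $\beta_t^i=(t+1)^{-b_i}$ with $1/2<b_1<\dots<b_m<1$ are compatible with all the step-size conditions of Skalse et al. With exploring starts, they succeed in every MOMDP with $K$ actions if

$$\frac{b_m-b_1}{1-b_1}<\frac1{K-1}.$$

If the inequality is reversed, they fail on a $K$-armed bandit.

Theorem 2 uses a non-uniform initial policy, and for $D\ge1$ the state $z$ lies off the optimal trajectory. The next result removes both features.

**Theorem 3.** *Let $\delta>0$, and suppose that $w_t\,L_k(B_t)$ is bounded for some $k\ge0$. Then there is a deterministic MOMDP with two actions and $k+4$ states such that:*

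1. *One policy maximises all of $J_1,\dots,J_m$ simultaneously, and $J_m^*>0$.*
2. *Started from the uniform policy, PB-LRL has $J_m(\pi_t)\le0$ for all $t$ with probability at least $1-\delta$.*

With exact gradients, the multiplier rule of Skalse et al. never raises $\lambda_1$ in this example. The failure is therefore not caused by the cap $\Lambda$.

### 3.3 Schedules for Unknown Environments

Call a deterministic schedule *regular* if $\lim_tw_tL_k(B_t)$ exists in $[0,\infty]$ for each $k$.

**Corollary 1.** *Let $m\ge2$, and suppose that conditions 1–4 hold with unbiased estimates and a regular schedule. Then PB-LRL almost surely converges lexicographically in every finite MOMDP if and only if $w_tL_k(B_t)\to\infty$ for every $k$.*

Thus the ratios $1/\log t$, $1/\log\log t$, and so on, all decay too quickly. Let $\log^*t$ be the number of logarithms needed to bring $t$ down to at most one. A schedule that always works is

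$$\beta_t^i=\frac1{(t+1)(1+\log^*t)^{i-1}}. \tag{2}$$

It also works with learnt critics. Consider tabular lexicographic advantage actor-critic (LA2C), with critics $V_i$ initialised at zero. At step $t$, for each $i$, draw $s\sim(1-\gamma_i)d_i^{\pi_t}$ by running $\pi_t$ from $I$ for a geometric number of steps. Draw $a\sim\pi_t(\cdot\mid s)$, observe $r_i$ and $s'$, and set

$$\delta_t^i=r_i+\gamma_iV_i(s')-V_i(s),\qquad \hat g_t^i=\frac{\delta_t^i\,\nabla_\theta\log\pi_t(a\mid s)}{1-\gamma_i},\qquad V_i(s)\gets V_i(s)+\alpha_t\delta_t^i .$$

**Corollary 2.** *With the schedule (2), $\alpha_t=(t+1)^{-2/3}$, and multipliers satisfying condition 3, LA2C almost surely converges lexicographically in every finite MOMDP.*

Schedule (2) is slow even in easy environments, and Theorem 3 shows that a fixed schedule cannot avoid this. An adaptive schedule can. Draw $s_t\sim(1-\gamma_1)d_1^{\pi_t}$ at each step, and let $\hat N_t(s)=\sum_{r<t}\beta_r\mathbf 1[s_r=s]$. Take the minimum of $\hat N_t(s)$ over the states drawn so far, and let $\hat N_t$ be the running maximum of this quantity, with $\hat N_0=0$.

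**Corollary 3.** *Let $m\ge2$ and $\beta_t^i=\beta_t(1+\hat N_t)^{-(i-1)/(K(m-1))}$. Suppose that conditions 1, 3 and 4 hold with unbiased estimates. Then PB-LRL almost surely converges lexicographically in every finite MOMDP. If $\inf_{\pi,s}d_1^\pi(s)>0$, its error on every objective is $O\big(B_t^{-1/(K(K-1))}\big)$.*

Finally, the obstruction comes from the factor $d_i^\pi(s)\pi(a\mid s)$ in the gradient. The exact natural gradient has no such factor [Agarwal et al., 2021], and it tolerates power-law schedules.

**Proposition 1.** *Replace $\hat g_t^i$ in (1) by $A_i^{\pi_t}$. Let $\beta_t^i=(t+1)^{-b_i}$ with $0<b_1<\dots<b_m\le1$, and suppose that condition 3 holds. Then $\pi_t$ converges lexicographically in every finite MOMDP.*

## 4 Discussion and Conclusions

We have shown that a single run of softmax policy gradient can solve any finite discounted lexicographic problem exactly, and we have found how slowly its timescales must separate. The usual conditions of multi-timescale stochastic approximation do not suffice. Bounded Lagrange multipliers are neither needed for convergence nor able to prevent failure. In practice, the results suggest tying the separation to visit counts rather than to time.

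Our guarantees are asymptotic and tabular. We do not bound the initial transient, which can be exponentially long even for one reward [Li et al., 2021]. We also do not treat limit-average objectives, and Proposition 1 assumes exact advantages. The corresponding thresholds for sampled natural gradients and for function approximation remain to be found.

## References

[Agarwal et al., 2021] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98), 2021.

[Attouch and Czarnecki, 2010] H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *Journal of Differential Equations*, 248(6), 2010.

[Cabot, 2005] A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization. *SIAM Journal on Optimization*, 15(2), 2005.

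[Gábor et al., 1998] Z. Gábor, Z. Kalmár, and C. Szepesvári. Multi-criteria reinforcement learning. In *ICML*, 1998.

[Laroche and Tachet des Combes, 2021] R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. In *NeurIPS*, 2021.

[Lattimore, 2026] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

[Li et al., 2021] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

[Mei et al., 2020] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

[Qiu et al., 2025] R. Qiu, R. Wang, G. Yang, X. Li, and Z. Shao. LPPG-RL: Lexicographically projected policy gradient reinforcement learning with subproblem exploration. arXiv:2511.08339, 2025.

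[Robertson et al., 2025] S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei. REINFORCE converges to optimal policies with any learning rate. In *NeurIPS*, 2025.

[Shafiei et al., 2021] A. Shafiei, V. Kungurtsev, and J. Marecek. Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, 2021.

[Skalse et al., 2022] J. Skalse, L. Hammond, C. Griffin, and A. Abate. Lexicographic multi-objective reinforcement learning. In *IJCAI*, 2022. arXiv:2212.13769.

[Tercan and Prabhu, 2024] A. Tercan and V. Prabhu. Thresholded lexicographic ordered multiobjective reinforcement learning. arXiv:2408.13493, 2024.

## A Sign-Consistent Updates

From the point of view of one reward, the other rewards act as a perturbation. This perturbation vanishes, but it is not summable, and different states learn at very different speeds. The following lemma shows that the values converge nonetheless.

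**Lemma 1.** *Consider a finite discounted MDP with one reward, whose action sets may depend on the state. Let $\pi_t$ be the softmax policy with logits $\phi_t$, and let $v_t$ and $A_t$ be its value and advantage functions. Suppose that:*

1. *$\Delta\phi_t\to0$.*
2. *There are numbers $\varepsilon_t\ge0$ tending to zero such that $\Delta\phi_t(s,a)\,A_t(s,a)\ge0$ whenever $|A_t(s,a)|>\varepsilon_t$.*

*Then $v_t$ converges.*

*Proof.* We have $\Delta v_t\to0$ and $\|A_t-A_r\|\le2\|v_t-v_r\|$. Call a pair $(s,a)$ *steady* on a time interval if $A_t(s,a)>\varepsilon_t$ throughout the interval, or $A_t(s,a)<-\varepsilon_t$ throughout it. Inequalities between value functions are coordinatewise.

We first prove an endpoint estimate. Suppose that every pair that is not steady on $[t_0,t_1]$ has $|A_t(s,a)|\le\rho$ at both $t=t_0$ and $t=t_1$. Then

$$v_{t_1}\ge v_{t_0}-\frac{2\rho}{1-\gamma}. \tag{3}$$

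To see this, let $x=v_{t_1}-v_{t_0}$, and let $s$ minimise $x$. For every action $a$,

$$(1-\gamma)x(s)\ge x(s)-\gamma\sum_{s'}T(s'\mid s,a)x(s')=A_{t_0}(s,a)-A_{t_1}(s,a).$$

If some action at $s$ is not steady, this gives (3). Otherwise $\sum_ae^{\phi_t(s,a)}A_{t_0}(s,a)$ is zero at $t_0$ and non-decreasing on the interval. Hence

$$\sum_a\pi_{t_1}(a\mid s)A_{t_0}(s,a)\ge0=\sum_a\pi_{t_1}(a\mid s)A_{t_1}(s,a).$$

Averaging the previous inequality over $\pi_{t_1}(\cdot\mid s)$ gives $x(s)\ge0$. This proves (3).

We now use induction on the number of pairs that are not steady. Let $\mathrm P(n)$ be the following statement: for every $\eta>0$, each sufficiently late interval $[t_0,t_1]$ with at most $n$ such pairs satisfies $v_{t_1}\ge v_{t_0}-\eta$. The base case $\mathrm P(0)$ is (3) with $\rho=0$.

Assume $\mathrm P(n-1)$ and fix $\eta$. Let $W$ bound the oscillation of $\sum_sv_t(s)$, and put

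$$\rho=\frac{(1-\gamma)\eta}{10},\qquad H=1+\frac{8W}\rho,\qquad\eta'=\min\Big\{\frac\rho{8|\mathcal S|},\frac\eta{5H}\Big\}.$$

Consider only times so late that $\varepsilon_t<\rho/3$, $\|\Delta v_t\|\le\rho/12$, and $\mathrm P(n-1)$ applies with $\eta'$. Let $U$ be the set of pairs that are not steady on $[t_0,t_1]$, with $|U|\le n$. Call a time *near* if $|A_t|\le\rho$ on all of $U$.

Take a subinterval with no near times. Cut it into pieces, ending each piece as soon as $v_t$ has moved by at least $\rho/4$ since the start of that piece. Within a piece, $v_t$ moves by at most $\rho/3$. Some pair in $U$ has $|A_t|>\rho$ at the start of the piece. This pair keeps its sign and has $|A_t|>\rho/3$ throughout the piece, so it is steady there. By $\mathrm P(n-1)$, no coordinate of $v_t$ loses more than $\eta'$ over the piece.

Over each piece except the last, some coordinate must therefore rise by at least $\rho/4$. The sum $\sum_sv_t(s)$ then rises by at least $\rho/4-|\mathcal S|\eta'\ge\rho/8$. So there are at most $H$ pieces, and each coordinate loses at most $H\eta'\le\eta/5$ over the subinterval.

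If $[t_0,t_1]$ has no near times, we are done. Otherwise, by (3), at most $\eta/5$ is lost between the first and last near times. What remains is at most two subintervals with no near times and two single steps. Each of these loses at most $\eta/5$, which proves $\mathrm P(n)$.

Taking $n$ to be the total number of pairs gives $\liminf_tv_t\ge\limsup_tv_t-\eta$ for every $\eta>0$. Since $v_t$ is bounded, it converges. ∎

## B PB-LRL Convergence Proof

We first show that different discount factors change the weight of a state only by a bounded factor.

**Lemma 2.** *We have $d_i^\pi(s)\asymp d_1^\pi(s)$, uniformly in $\pi$ and $s$.*

*Proof.* Let $Q(s)$ be the sum, over all self-avoiding paths ending at $s$, of the probability that the trajectory begins with that path. Then

$$\gamma_i^{|\mathcal S|}Q(s)\le d_i^\pi(s)\le(1-\gamma_i)^{-|\mathcal S|}Q(s).$$

The lower bound keeps only the self-avoiding paths. For the upper bound, split any walk at its last visit to its first state, and repeat this with the remainder. This expresses the walk as a self-avoiding path with a closed walk attached at each vertex. The closed walks at any one state have total discounted probability at most $1/(1-\gamma_i)$. ∎

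**Removing the noise.** Conditions 2 and 3 give $\beta_t^i\le c_t^i\le(1+m\Lambda)\beta_t^i$. Hence

$$M_t=\sum_{r<t}\sum_ic_r^i\xi_r^i$$

is an $L^2$-bounded martingale. Fix a sample path on which it converges, and put $\phi_t=\theta_t+M_\infty-M_t$. Then $\phi_t-\theta_t\to0$, and

$$\Delta\phi_t(s,a)=\Delta N_t(s)\,\pi_t(a\mid s)\,G_t(s,a),\qquad G_t(s,a)=\sum_i\omega_t^i(s)\big(A_i^{\pi_t}+e_t^i\big)(s,a). \tag{4}$$

Here $\omega_t^i(s)=c_t^id_i^{\pi_t}(s)/(\beta_td_1^{\pi_t}(s))$, and Lemma 2 gives $\omega_t^i(s)\asymp w_t^i$. The function $G_t(s,\cdot)$ is bounded and has mean zero under $\pi_t(\cdot\mid s)$. So $\Delta\phi_t\to0$, and $\sum_a\phi_t(s,a)$ is constant.

**Local clocks.** Fix a state $s$, and define

$$u_t(a)=e^{-\phi_t(s,a)},\qquad Z_t=\sum_ae^{\phi_t(s,a)},\qquad h_t=\frac{\Delta N_t(s)}{Z_t},\qquad\tau_t^i=1+\sum_{r<t}w_r^ih_r .$$

Since $\phi_t-\theta_t$ is bounded, $\pi_t(a\mid s)\asymp1/(Z_tu_t(a))$. Since $(1-e^{-x})/x\asymp1$ for bounded $x$, equation (4) gives

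$$\Delta u_t(a)=-\chi_t(a)\,h_t\,G_t(s,a)\qquad\text{with }\chi_t(a)\asymp1. \tag{5}$$

The product $\prod_au_t(a)$ is constant. If $a_t$ minimises $u_t$, it follows that

$$Z_t\asymp\frac1{u_t(a_t)}\asymp\prod_{a\ne a_t}u_t(a),\qquad Z_t\gtrsim1. \tag{6}$$

The next lemma uses neither that the ratios in condition 2 vanish, nor that the critic errors do.

**Lemma 3.** *We have $\pi_t(a\mid s)\gtrsim(1+B_t)^{-K}$. If $s$ has depth $k$, then $N_t(s)\gtrsim L_k(B_t)$ for all large $t$.*

*Proof.* By (5), $u_t(a)\lesssim\tau_t^1$, and so $Z_t\lesssim(\tau_t^1)^{K-1}$ by (6). Also $h_t\lesssim\beta_t$, which gives $\tau_t^1\lesssim1+B_t$. The first claim follows. Moreover,

$$N_t(s)=\sum_{r<t}Z_rh_r\lesssim(\tau_t^1)^K .$$

Now suppose that $T(s'\mid s,a)>0$. Then $d_1^\pi(s')\gtrsim d_1^\pi(s)\pi(a\mid s)$, and hence

$$\Delta N_t(s')\gtrsim\frac{h_t}{u_t(a)}\gtrsim\frac{h_t}{\tau_t^1}\ge\log\frac{\tau_{t+1}^1}{\tau_t^1}.$$

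Summing gives $N_t(s')\gtrsim\log\tau_t^1$. If $N_t(s)\to\infty$, we conclude that $N_t(s')\gtrsim\log(1+N_t(s))$ for all large $t$. States of depth zero have $N_t(s)\ge I(s)B_t$, so the second claim follows by induction on the depth. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 3, because $L_k\ge L_D$ for $k\le D$.

For part 2, let $\mu_t^i=\max_s\pi_t(\mathcal A\setminus\mathcal A_i(s)\mid s)$. We prove by induction on $i$ that, for all large $t$,

$$w_t^i\,\mu_t^i\lesssim N_t^{-1/(K-1)}. \tag{7}$$

This suffices, because $\pi_t$ is within $O(\mu_t^i)$ of a policy supported on $\mathcal A_i$, whose $i$-th value function is $v_i^*$. By assumption, the right side of (7) is $o(w_t)$. Suppose that (7) holds for all $j<i$, which is vacuous when $i=1$.

*Step 1: the values converge.* Let $\bar\pi_t$ be the softmax policy with logits $\phi_t$ restricted to $\mathcal A_{i-1}$. Since $\mu_t^{i-1}\to0$ and $\phi_t-\theta_t\to0$, we have $\bar\pi_t-\pi_t\to0$.

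Let $a\in\mathcal A_{i-1}(s)$. For $j<i$, the $j$-th advantage of $a$ is zero under every policy supported on $\mathcal A_j$. Hence $|A_j^{\pi_t}(s,a)|\lesssim\mu_t^j$, and the $j$-th term of $G_t(s,a)$ is $o(w_t)$. The terms with $j>i$ are $o(w_t^i)$ by condition 2. Therefore

$$G_t(s,a)=\omega_t^i(s)\big(A_i^{\bar\pi_t}(s,a)+o(1)\big)\qquad\text{for }a\in\mathcal A_{i-1}(s). \tag{8}$$

By (4) and (8), Lemma 1 applies to $\bar\pi_t$ in the MDP with reward $R_i$ and action sets $\mathcal A_{i-1}$. So $v_i^{\bar\pi_t}$ has a limit $\bar v$, and $A_i^{\bar\pi_t}$ has a limit $\bar A$.

*Step 2: the clocks diverge.* Fix a state with $|\mathcal A_{i-1}(s)|\ge2$. By (5) and (8), every $a\in\mathcal A_{i-1}(s)$ has $u_t(a)\lesssim\tau_t^i$. At least one of these actions appears in the product in (6), so $Z_t\lesssim\tau_t^i(\tau_t^1)^{K-2}$. Summing $Z_rh_r$ over $r<t$ gives $N_t(s)\lesssim\tau_t^i(\tau_t^1)^{K-1}$. Since $w_t^i$ is non-increasing and at most one, $\tau_t^1\le\tau_t^i/w_t^i$. Hence

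$$(\tau_t^i)^K\gtrsim(w_t^i)^{K-1}N_t\to\infty. \tag{9}$$

*Step 3: the limit is optimal.* Suppose that $\bar A(s,a)>0$ for some $a\in\mathcal A_{i-1}(s)$. Then $|\mathcal A_{i-1}(s)|\ge2$, because a sole action has advantage zero. By (5) and (8), $-\Delta u_t(a)\gtrsim\Delta\tau_t^i$ for all large $t$. By (9), $u_t(a)$ would then become negative, which is impossible.

Thus $\bar A\le0$ on $\mathcal A_{i-1}$. This Bellman inequality gives $\bar v\ge v_i^*$. The reverse inequality holds because $\bar\pi_t$ is supported on $\mathcal A_{i-1}$. So $\bar v=v_i^*$.

*Step 4: the rate.* Let $b\in\mathcal A_{i-1}(s)\setminus\mathcal A_i(s)$. Then $\bar A(s,b)<0$, so (5) and (8) give $u_t(b)\gtrsim\tau_t^i$ for all large $t$. Conservation of the product gives $u_t(a_t)^{K-1}u_t(b)\lesssim1$. Using (6) and (9),

$$\pi_t(b\mid s)\asymp\frac{u_t(a_t)}{u_t(b)}\lesssim u_t(b)^{-K/(K-1)}\lesssim(w_t^i)^{-1}N_t^{-1/(K-1)} .$$

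Actions outside $\mathcal A_{i-1}(s)$ satisfy the same bound by the inductive hypothesis, since $w_t^i\le w_t^{i-1}$. This proves (7). ∎

## C PB-LRL Failure Proofs

Both constructions use a chain of states in which each link costs one logarithm.

**Lemma 4.** *Let $X_0,\dots,X_k$ be sequences in $t$ that start at zero and have increments in $[0,1]$. Suppose that $\Delta X_j\le Ce^{-cX_j}\Delta X_{j-1}$ for $1\le j\le k$ at all times before $t$, where $c,C>0$. Then $X_k(t)\le C'L_k(X_0(t))$, where $C'$ depends only on $c$, $C$ and $k$.*

*Proof.* We have $\Delta e^{cX_j}\le ce^ce^{cX_j}\Delta X_j\le ce^cC\,\Delta X_{j-1}$. Summing gives $X_j\le c^{-1}\log(1+ce^cCX_{j-1})$. Now iterate, using $\log(1+yx)\le\max\{y,1\}\log(1+x)$ for $x,y\ge0$. ∎

In each chain state $s_j$, one action, *go*, moves to the next state. All other actions, which we call *stop*, move to a terminal state and give no reward. The agent starts at the first state of the chain. We write $p_j$ for the probability of *go* in $s_j$, and $P_j=p_1\cdots p_j$, with $P_0=1$. Rewards that are not specified are zero.

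We work with $\psi_t=\theta_t-M_t$, whose increments are $c_t^1\nabla J_1(\theta_t)+c_t^m\nabla J_m(\theta_t)$. Note that $c_t^m=w_t\beta_t$. Each construction has a small parameter $\kappa\in(0,1/2]$, which is chosen last. **No implicit constant depends on $\kappa$.**

*Proof of Theorem 2.* Take a chain $s_1,\dots,s_D$ that leads to an absorbing state $z$ with actions $1,\dots,K$. If $D=0$, then $z$ is the only state. Set

$$R_1(s_j,\mathit{go})=-\gamma_1^{1-j},\qquad R_1(z,a)=-(1-\gamma_1)\gamma_1^{-D}\ \ (a\ge3),\qquad R_m(z,2)=\kappa(1-\gamma_m)\gamma_m^{-D}.$$

Write $\pi(a)=\pi(a\mid z)$ and $q=\sum_{a\ge3}\pi(a)$. Then

$$J_1=-\sum_{j=1}^DP_j-P_Dq,\qquad J_m=\kappa P_D\,\pi(2).$$

We have $\mathcal A_m(z)=\{2\}$ and $v_m^\pi(z)=\pi(2)\,v_m^*(z)$. It therefore suffices to show that $\pi_t(1)\ge3/4$ for all $t$.

By Doob's inequality there is a constant $C_0$, independent of $\kappa$ and $\theta_0$, such that $\sup_t\|M_t\|\le C_0$ with probability at least $1-\delta$. We work on this event. Let $\theta_0(z,1)=\ell$, where $\ell\ge1$ is chosen below, and let all other initial logits be zero.

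*The chain.* Since $\kappa\le1/2$, at each step $\psi_t(s_j,\mathit{go})$ decreases by at least $(1-p_j)\beta_tP_j/2$. The other coordinates of $\psi_t$ at $s_j$ do not decrease. Hence $1-p_j\gtrsim1$ and $p_j\lesssim e^{-cX_j}$ for some $c>0$, where $X_j(t)=\sum_{r<t}\beta_rP_j(r)$. As $\Delta X_j=p_j\Delta X_{j-1}$, Lemma 4 gives $X_D(t)\lesssim L_D(B_t)$. Writing $Y_t=X_D(t)$, we obtain

$$w_t\lesssim(1+Y_t)^{-\nu}. \tag{10}$$

*The state $z$.* Define $F_t$ and $E_t$ by $F_0=E_0=0$ and

$$\Delta F_t=c_t^1P_Dq,\qquad\Delta E_t=\kappa\,w_t\,\pi_t(2)\,\Delta Y_t .$$

The coordinates of $\psi_t$ at $z$ satisfy

$$\begin{aligned}
\Delta\psi_t(1)&=\pi_t(1)(\Delta F_t-\Delta E_t),\\
\Delta\psi_t(2)&=\pi_t(2)\Delta F_t+(1-\pi_t(2))\Delta E_t,\\
\Delta\psi_t(a)&=-\pi_t(a)\big(c_t^1P_D(1-q)+\Delta E_t\big)\qquad(a\ge3).
\end{aligned}$$

We show by induction that $E_t\le1$ for all $t$. Suppose that this holds at time $t$, and let $r\le t$. If $\pi(1)\ge3/4$ at all times before $r$, then

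$$\psi_r(1)\ge\ell-1+\tfrac34F_r,\qquad\psi_r(2)\le1+\tfrac14F_r,\qquad\psi_r(a)\le0\quad(a\ge3).$$

Choose $\ell$, depending only on $C_0$ and $K$, so large that these bounds imply $\pi_r(1)\ge3/4$. By induction on $r$, all four bounds then hold for every $r\le t$. They also give $\pi_r(2)\lesssim e^{-F_r/2}$. Since $F$ has bounded increments,

$$\psi_r(2)\le1+\sum_{r'<r}\pi_{r'}(2)\Delta F_{r'}\lesssim1 .$$

For $a\ge3$ we have $\pi_r(a)\asymp e^{\psi_r(a)-\psi_r(1)}$, and so $\Delta e^{-\psi_r(a)}\gtrsim e^{-\psi_r(1)}\Delta Y_r$. Moreover, $0\le\psi_{r'}(1)\le\psi_r(1)+1$ for all $r'\le r$. Summing gives

$$e^{-\psi_r(a)}\gtrsim(1+Y_r)\,e^{-\psi_r(1)}.$$

The coordinates of $\psi_r$ at $z$ sum to $\ell$. Therefore

$$e^{\psi_r(1)}=e^{\ell-\psi_r(2)}\prod_{a\ge3}e^{-\psi_r(a)}\gtrsim(1+Y_r)^{K-2}e^{-(K-2)\psi_r(1)} .$$

It follows that $\pi_r(2)\lesssim e^{-\psi_r(1)}\lesssim(1+Y_r)^{-(K-2)/(K-1)}$. Together with (10), this gives

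$$E_{t+1}\lesssim\kappa\sum_{r\le t}(1+Y_r)^{-\nu-\frac{K-2}{K-1}}\,\Delta Y_r\lesssim\kappa,$$

because $\nu+\frac{K-2}{K-1}>1$ and $\Delta Y_r\le1$. For small enough $\kappa$ we get $E_{t+1}\le1$. This completes the induction, so $\pi_t(1)\ge3/4$ for all $t$. ∎

*Proof of Theorem 3.* Since $L_{k+1}^6\lesssim1+L_k$, we may increase $k$ by one and assume that $k\ge1$ and that $w_tL_k(B_t)^6$ is bounded. Take a chain $s_1,\dots,s_n$ with $n=k+2$, where both actions at $s_n$ lead to the terminal state.

The first $k$ links charge a fee, the next pays a prize, and the last is unsafe. Let $f_k=3/4$, and let $f_j=1/(8k)$ for $j<k$. For a scale $\rho\le1/(1+m\Lambda)$, set

$$R_m(s_j,\mathit{go})=-\rho\kappa f_j\gamma_m^{1-j}\ \ (j\le k),\qquad R_m(s_{k+1},\mathit{go})=\rho\kappa\gamma_m^{-k},\qquad R_1(s_n,\mathit{go})=-\rho\gamma_1^{1-n}.$$

Then

$$J_1=-\rho P_n,\qquad J_m=\rho\kappa\Big(P_{k+1}-\sum_{j=1}^kf_jP_j\Big).$$

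The policy that goes to $s_n$ and stops there maximises every objective, and $J_m^*\ge\rho\kappa/8$. This proves part 1.

Let $y_j=\psi(s_j,\mathit{stop})-\psi(s_j,\mathit{go})$, so that $y_j(0)=0$. The noise bound in condition 4 is at most proportional to $\rho$. By Doob's inequality, we can fix $\rho>0$ so small that $\sup_t\|M_t\|\le\frac12\log2$ with probability at least $1-\delta$. On this event, $y_j\ge0$ implies

$$p_j\le\tfrac23,\qquad\tfrac13e^{-y_j}\le p_j\le2e^{-y_j}. \tag{11}$$

Put $\eta_t=\rho c_t^1\le1$ and $\varepsilon_t=\kappa c_t^m/c_t^1\asymp\kappa w_t$. Differentiating $J_1$ and $J_m$ gives

$$\begin{aligned}
\Delta y_n&=2\eta(1-p_n)P_n,\\
\Delta y_{k+1}&=2\eta(1-p_{k+1})P_{k+1}(p_n-\varepsilon),\\
\Delta y_j&=2\eta(1-p_j)\Big(P_n+\varepsilon\Big(\sum_{l=j}^kf_lP_l-P_{k+1}\Big)\Big)\qquad(j\le k).
\end{aligned}$$

We show by induction that, at all times, $y_j\ge0$ for every $j$ and $p_n\ge2\varepsilon$. The second inequality says that the remaining risk at $s_n$ always outweighs the prize.

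Suppose that both statements hold at all times before $t$. At those times, (11) gives $f_kP_k-P_{k+1}\ge P_k/12$, and so

$$\Delta y_n\ge0,\qquad\Delta y_{k+1}\ge\tfrac13\eta P_n\ge\tfrac16\Delta y_n,\qquad\Delta y_j\gtrsim\eta\varepsilon P_j\quad(j\le k).$$

Thus $y_j\ge0$ and $y_{k+1}\ge y_n/6$ up to and including time $t$.

For $0\le j\le k$, let $X_j(t)=\sum_{r<t}\eta_r\varepsilon_rP_j(r)$. Then $X_0(t)\le B_t$. For $j\ge1$ we have $y_j\gtrsim X_j$ and $\Delta X_j=p_j\Delta X_{j-1}$. By (11) and Lemma 4, $X_k(t)\lesssim L_k(B_t)$.

At each time $r<t$, using (11) and $w_r\ge w_t$,

$$\Delta y_n\le2\eta_rP_k\,p_{k+1}p_n\le\frac{8e^{-7y_n/6}\Delta X_k}{\varepsilon_r}\lesssim\frac{e^{-7y_n/6}\Delta X_k}{\kappa w_t}.$$

Since $\Delta y_n\le2$, summing gives $e^{7y_n(t)/6}\lesssim1+L_k(B_t)/(\kappa w_t)$. Therefore

$$\frac{\varepsilon_t}{p_n(t)}\lesssim\kappa w_te^{y_n(t)}\lesssim\kappa w_t+\big(\kappa\,w_tL_k(B_t)^6\big)^{1/7}\lesssim\kappa^{1/7}.$$

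For small enough $\kappa$ this ratio is at most $1/2$. The argument also covers $t=0$, so the induction is complete. Hence $p_{k+1}\le2/3$ at all times, which gives $J_m(\pi_t)\le0$. ∎

With exact gradients, this induction shows that every $p_j$ is non-increasing, so $J_1(\pi_t)$ is non-decreasing. The rule of Skalse et al. raises $\lambda_1$ only when the first objective falls below a stored earlier value, and the other multipliers do not affect the update. This justifies the remark after Theorem 3.

## D Proofs for Particular Schedules

*Proof of Corollary 1.* We have $L_D(x)^{1/(K-1)}\ge L_{D+1}(x)$ for large $x$. So if every limit is infinite, Theorem 1 applies in every MOMDP. If some limit is finite, Theorem 3 gives a counterexample. ∎

*Proof of Corollary 2.* By induction, $\|V_i\|\le R_{\max}/(1-\gamma_i)$, so the estimates are bounded. Let $\hat q(s,a)=R_i(s,a)+\gamma_i\sum_{s'}T(s'\mid s,a)V_i(s')$. Then

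$$\mathbb E[\hat g_t^i(s,a)\mid\mathcal F_t]=d_i^{\pi_t}(s)\pi_t(a\mid s)\Big(\hat q(s,a)-\sum_b\pi_t(b\mid s)\hat q(s,b)\Big).$$

So condition 4 holds with $\|e_t^i\|\le2\|x_t\|$, where $x_t=V_{i,t}-v_i^{\pi_t}$. Schedule (2) has $B_t\asymp\log t$ for large $t$, and $w_tL_D(B_t)^{1/(K-1)}\to\infty$. By Theorem 1, it remains to show that $x_t=o(w_t)$.

Lemma 3 gives $d_i^{\pi_t}(s)\gtrsim(\log t)^{-KD}$ for large $t$. The policy moves by $O(1/t)$ per step, so

$$x_{t+1}=(\mathrm{Id}-\alpha_tH_t)x_t+\alpha_t\zeta_t+O(1/t),\qquad H_t=(1-\gamma_i)\operatorname{diag}(d_i^{\pi_t})(\mathrm{Id}-\gamma_iT_{\pi_t}).$$

Here $T_{\pi_t}$ is the state transition matrix, and $\zeta_t$ is a bounded martingale difference. The matrix $\mathrm{Id}-\alpha_tH_t$ is non-negative, and its row sums are at most $1-c\alpha_t(\log t)^{-KD}$ for some $c>0$.

Since $\sum_tt^{1/4}\alpha_t^2<\infty$, the series $\sum_tt^{1/8}\alpha_t\zeta_t$ converges almost surely. Summation by parts then gives $\sum_{r\ge t}\alpha_r\zeta_r=O(t^{-1/8})$. Hence $x_t'=x_t+\sum_{r\ge t}\alpha_r\zeta_r$ is bounded and satisfies

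$$\|x_{t+1}'\|\le\big(1-c\alpha_t(\log t)^{-KD}\big)\|x_t'\|+O(\alpha_tt^{-1/8}).$$

Iterating from $\lfloor t/2\rfloor$ to $t$ gives $\|x_t'\|=O\big(t^{-1/8}(\log t)^{KD}\big)$. The same bound holds for $x_t$, and it is $o(w_t)$. ∎

*Proof of Corollary 3.* The ratios of the learning rates are non-increasing and lie in $(0,1]$. Lemma 3 therefore applies, and gives $N_t\to\infty$. The difference $\hat N_t(s)-(1-\gamma_1)N_t(s)$ is an $L^2$-bounded martingale. So, almost surely, every state is eventually drawn and $\hat N_t=(1-\gamma_1)N_t+O(1)$.

Thus condition 2 holds almost surely, and $w_t\asymp N_t^{-1/K}$ for large $t$. Theorem 1 bounds the error by $O\big(N_t^{-1/(K(K-1))}\big)$. If $\inf_{\pi,s}d_1^\pi(s)>0$, then $N_t\asymp B_t$. ∎

*Proof of Proposition 1.* We use induction on $i$. Suppose that $\mu_t^j$ decays faster than every power of $t$ for each $j<i$. Let $\bar\pi_t$ be $\pi_t$ conditioned on $\mathcal A_{i-1}$. As in Step 1 of the proof of Theorem 1,

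$$\Delta\theta_t(s,a)=c_t^i\big(A_i^{\bar\pi_t}(s,a)+o(1)\big)\qquad\text{for }a\in\mathcal A_{i-1}(s).$$

Lemma 1 gives limits $\bar v$ and $\bar A$. If $a,b\in\mathcal A_{i-1}(s)$ and $\bar A(s,b)<\bar A(s,a)$, then for some $c>0$ and all large $t$,

$$\pi_t(b\mid s)\le e^{\theta_t(s,b)-\theta_t(s,a)}\le\exp\Big(-c\sum_{r<t}\beta_r^i\Big).$$

So $\bar\pi_t$ concentrates on the maximisers of $\bar A(s,\cdot)$ in $\mathcal A_{i-1}(s)$. Its mean advantage is zero, so this maximum is zero at every state. Hence $\bar v=v_i^*$, and the maximisers are $\mathcal A_i(s)$. The displayed bound now gives $\mu_t^i\to0$. If $i<m$ then $b_i<1$, so this decay is faster than every power of $t$, which completes the induction. ∎
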